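# Ordering spherical data with steps of twice the mesh norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The localized spherical neural networks of Lin, Zeng, Xu and Xu require their centers to be listed so that consecutive centers are close relative to the mesh norm $h$. We ask how small these steps can be made for an arbitrary finite subset of $\mathbf S^d$. Classical results give $4h$. We show that in all sufficiently high dimensions the answer is $2h$, and that such an ordering still exists after any $d-1$ points are deleted. The main step is to prove that, for $d\ge10^4$, the intersection graph of every finite covering of $\mathbf S^d$ by congruent caps is $(d+1)/2$-tough. We then apply the recent solution of Chvátal's toughness conjecture. The constants $2$, $d-1$ and $(d+1)/2$ are all best possible. On $\mathbf S^2$ we improve $4h$ to $16h/5$.

**Keywords:** Spherical neural networks; Mesh norm; Covering by caps; Toughness; Hamilton cycle

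## 1. Introduction

The quality of a finite data set $\Xi$ on the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$ is usually measured by its mesh norm
$$h_\Xi:=\max_{x\in\mathbf S^d}\operatorname{dist}(x,\Xi),$$
where $\operatorname{dist}$ is the geodesic distance. Most approximation schemes make no use of the order in which the data are listed. The spherical neural networks of Lin, Zeng, Xu, and Xu (2015), which build on Lin, Cao, Chang, and Xu (2012), are an exception. They measure distance along a chain $x_1,\dots,x_n$ through minimal Riesz energy points, and their outer weights are differences of cap averages at consecutive points of the chain.

That construction assumes an ordering with $\operatorname{dist}(x_k,x_{k+1})\le h_\Xi$, and such an ordering need not exist. For example, the regular simplex minimizes the Riesz energy of $d+2$ points. Its mutual distances exceed $\pi/2$, while its mesh norm is less than $\pi/2$. A fixed multiple of $h_\Xi$ would serve the same purpose, which raises the following question.

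*What is the least $\lambda_d$ such that every finite $\Xi\subset\mathbf S^d$ has a cyclic ordering with all steps at most $\lambda_dh_\Xi$?*

Join two points of $\Xi$ when their distance is at most $2h_\Xi$. The resulting graph is connected, a fact that Ehler and Gröchenig (2023) use to construct design curves. By Balinski (1961), it is $(d+1)$-connected whenever $h_\Xi<\pi/2$. The square of a 2-connected graph is Hamiltonian (Fleischner, 1974), so $\lambda_d\le4$. This is the argument of Parker and Rardin (1984) for bottleneck tours, and we know of no better bound in the literature.

Connectivity alone does not give the factor $2$, since highly connected simplicial polytopes may have no Hamilton path (Pineda-Villavicencio, 2026). The closest geometric results concern other graphs. Nondegenerate planar Delaunay triangulations are 1-tough but need not be Hamiltonian (Dillencourt, 1987, 1990). Random geometric graphs typically become Hamiltonian as soon as they are 2-connected (Balogh, Bollobás, Krivelevich, Müller, & Walters, 2011). Our sets are arbitrary and satisfy no separation or density condition.

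This paper makes three contributions. First, we determine the least possible toughness of the above graph for $d\ge10^4$. Second, we combine this with the recent proof of Chvátal's conjecture (arXiv:2612.22466) to show that $\lambda_d=2$ for all large $d$, and we find exactly how many points may be deleted without losing the ordering. Third, we prove $\lambda_2\le16/5$.

Section 2 collects the graph-theoretic tools and states the geometric lemmas. Section 3 presents the main results, and Section 4 contains the proofs.

## 2. Preliminaries

### 2.1. Toughness

Following Chvátal (1973), a graph $G$ is *$\tau$-tough* if $|S|\ge\tau k$ whenever $G-S$ has $k\ge2$ components. Complete graphs are $\tau$-tough for every $\tau$. A graph is *Hamilton-connected* if any two distinct vertices are the ends of a Hamilton path. We quote two results.

**Lemma 2.1** (Chvátal & Erdős, 1972). *An $r$-connected graph on at least three vertices with no $r+1$ pairwise nonadjacent vertices is Hamiltonian.*

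**Lemma 2.2** (arXiv:2612.22466). *Let $\tau_0:=10^{29}$. Every $\tau_0$-tough graph on at least three vertices is Hamilton-connected.*

Lemma 2.2 comes from a recent preprint. It is used only in the proof of Theorem 3.2.

### 2.2. The covering graph

Let $D(x,r)$ be the closed cap with center $x$ and radius $r$, and let $\mu$ be the normalized surface measure. Write $h=h_\Xi$. The *covering graph* $G_\Xi$ has vertex set $\Xi$, and distinct $x,y$ are adjacent when $D(x,h)\cap D(y,h)\ne\emptyset$, that is, when $\operatorname{dist}(x,y)\le2h$. It is complete if $h\ge\pi/2$.

The next two lemmas are standard. The second is a crude form of the bound of Rankin (1955).

**Lemma 2.3.** *If $h<\pi/2$, then $\operatorname{conv}\Xi$ contains the origin in its interior, the vertices of each facet are pairwise adjacent in $G_\Xi$, and $G_\Xi$ is $(d+1)$-connected.*

**Lemma 2.4.** *A ball of radius $R$ in $\mathbf R^{d+1}$ contains at most*
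$$M_d\max\left\{1,\frac{R^2}{2\varrho^2}\right\}^{(d+1)/2},\qquad M_d:=2(d+2)(d+3),$$
*points whose mutual Euclidean distances exceed $2\varrho$.*

### 2.3. Near and far neighbors of a component

Throughout this subsection, $h<\pi/3$, $S\subset\Xi$, and $A$ denotes a component of $G_\Xi-S$. Put
$$U_A:=\bigcup_{a\in A}D(a,h),\qquad \psi_A(u):=\max_{a\in A}u\cdot a.$$
The sets $U_A$ are pairwise disjoint. A unit vector $u$ lies outside $U_A$ exactly when $\psi_A(u)<\cos h$.

Let $y\in S$ satisfy $t:=\operatorname{dist}(y,A)\le2h$. We call $y$ a *near neighbor* of $A$ if $t\le h$, and a *far neighbor* otherwise. A point is a near neighbor of at most one component.

In either case, fix $a(y,A)\in A$ at distance $t$ from $y$. Let $P_{y,A}$ be the orthogonal projection onto the plane spanned by $y$ and $a(y,A)$, and set
$$z(y,A):=\min\left\{\frac{\tan^2(t/2)}{\tan^2h},\ \cos^2h\right\}.$$
Since $\tan(h/2)/\tan h=\cos h/(1+\cos h)>1/3$ and $\cos h>1/2$,
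$$1/9<z(y,A)<1\quad\text{for every far neighbor }y. \tag{2.1}$$

**Lemma 2.5.** *For every $u\in\mathbf S^d\setminus U_A$ there is a near or far neighbor $y$ of $A$ such that*
$$u\cdot y>\psi_A(u)\quad\text{and}\quad |P_{y,A}u|^2\ge z(y,A). \tag{2.2}$$

The last two lemmas bound the same weights from above and below. A point carries very little weight as a far neighbor. A small component with few near neighbors needs a fixed amount of weight from its far neighbors.

**Lemma 2.6.** *For every $y\in S$,*
$$\sum_A(1-z(y,A))^{(d+1)/6}\le100M_d\,(0.97)^{(d+1)/2},$$
*where $A$ runs over the components of which $y$ is a far neighbor.*

**Lemma 2.7.** *Let $d\ge10^4$ and $\beta\in\{1/5,1/3\}$. Suppose that $\mu(U_A)\le1/2$ and that $A$ has at most $(1-\beta)(d+1)-2$ near neighbors. Then*
$$\sum_y(1-z(y,A))^{\beta(d+1)/2}\ge\frac14,$$
*where $y$ runs over the far neighbors of $A$.*

## 3. Optimal orderings of spherical data

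### 3.1. Toughness of the covering graph

**Theorem 3.1.** *If $d\ge10^4$, then $G_\Xi$ is $(d+1)/2$-tough for every finite nonempty $\Xi\subset\mathbf S^d$.*

Enlarging the caps only adds edges, so the theorem applies to every finite covering by congruent caps. It is uniform in the radius and in the number of caps.

Every 4-tough graph has a spanning closed walk that visits each vertex at most twice (Ellingham & Zha, 2000). Hence, for $d\ge10^4$ and without Lemma 2.2, there is a closed tour with steps at most $2h_\Xi$ that visits every point once or twice.

### 3.2. The ordering theorems

**Theorem 3.2.** *Let $\Xi\subset\mathbf S^d$ be finite and nonempty.*

*(i) If $d\ge2\tau_0$, then $\Xi$ has a cyclic ordering with all steps at most $2h_\Xi$. It also has such a linear ordering with any two prescribed distinct endpoints.*

*(ii) If $d\ge60\tau_0^3$, then for every $F\subset\Xi$ with $|F|\le d-1$, the set $\Xi\setminus F$ has a cyclic ordering with all steps at most $2h_\Xi$.*

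The bound in (ii) uses the mesh norm of the original set, although the deletion may increase the mesh norm. None of the three constants can be improved.

**Proposition 3.3.** *For every $d\ge1$ the following hold, with examples of arbitrarily small mesh norm.*

*(i) For each $\lambda<2$, some $\Xi$ has no linear or cyclic ordering with all steps at most $\lambda h_\Xi$.*

*(ii) Some $G_\Xi$ is not $\tau$-tough for any $\tau>(d+1)/2$, and is non-Hamiltonian after the deletion of $d$ suitable vertices.*

Thus $\lambda_d=2$ for all but finitely many $d$. On the ordinary sphere a different argument applies.

**Theorem 3.4.** *We have $2\le\lambda_2\le16/5$.*

Clearly $\lambda_1=2$. We conjecture that $\lambda_d=2$ in every dimension, but we do not prove it for $2\le d<2\tau_0$. The very large thresholds in Theorem 3.2 come from Lemma 2.2. A smaller constant in that lemma lowers them accordingly, as long as $d\ge10^4$.

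## 4. Proofs

### 4.1. Proof of Lemma 2.3

Every open hemisphere meets $\Xi$, so the origin is interior to $\operatorname{conv}\Xi$. This is a $(d+1)$-dimensional polytope with vertex set $\Xi$. If $v$ is the outer unit normal of a facet, then the vertices of that facet are the points of $\Xi$ nearest to $v$. They lie in $D(v,h)$ and so are pairwise adjacent. Therefore $G_\Xi$ contains the graph of the polytope, which is $(d+1)$-connected by Balinski (1961). ■

### 4.2. Proof of Lemma 2.4

We may assume $R\ge\sqrt2\varrho$. Lift the points vertically to the sphere of radius $R$ in $\mathbf R^{d+2}$. This does not decrease their distances.

Consider a cap of this sphere, at most a hemisphere, whose base has radius $\sqrt2\varrho$. It lies within distance $\sqrt2\varrho$ of the center of its base. The vectors from that center to the lifted points in the cap therefore have pairwise negative inner products, so there are at most $d+3$ of them.

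Let $\kappa_j$ be the volume of the unit $j$-ball. The cap has area at least $\kappa_{d+1}(\sqrt2\varrho)^{d+1}$. The sphere has area $(d+2)\kappa_{d+2}R^{d+1}\le2(d+2)\kappa_{d+1}R^{d+1}$. Averaging over all positions of the cap gives the bound. ■

### 4.3. Proof of Lemma 2.5

Let $a\in A$ be nearest to $u$, and put $r:=\operatorname{dist}(u,a)>h$. Let $p$ be the point at distance $h$ from $a$ on a shortest arc from $a$ to $u$.

The points of this arc beyond $p$ lie outside $U_A$, because $a$ is also their nearest point in $A$. They are covered by the finitely many closed caps $D(y,h)$ with $y\in\Xi\setminus A$. Hence one of these caps contains $p$. Its center $y$ is adjacent to $a$, so $y\in S$ and $0<t:=\operatorname{dist}(y,A)\le2h$.

Take the inner product of $y$ with the identity
$$p\sin r=a\sin(r-h)+u\sin h.$$
Using $p\cdot y\ge\cos h$ and $a\cdot y\le\cos t$, we obtain $u\cdot y\ge\Phi(r)$, where
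$$\Phi(s):=\cos s+\frac{\sin(s-h)}{\sin h}(1-\cos t)=\cos s\cos t+\xi\sin s\sin t$$
and $\xi:=\tan(t/2)/\tan h\in(0,1]$. The first expression shows that $u\cdot y>\cos r=\psi_A(u)$.

The second expression shows that $\Phi(s)$ is a positive multiple of $\cos(s-\phi)$ for some $\phi\in(0,\pi)$. So $\Phi$ first increases and then decreases on $[0,\pi]$. Put $a_0:=a(y,A)$ and $r_0:=\operatorname{dist}(u,a_0)$. Since $h<r\le r_0$,
$$u\cdot y\ge\min\{\Phi(h),\Phi(r_0)\}.$$

If $u\cdot y\ge\Phi(h)=\cos h$, then $|P_{y,A}u|^2\ge\cos^2h$. Otherwise $u\cdot y\ge\Phi(r_0)$. Write $y=a_0\cos t+e\sin t$ with $e$ a unit vector orthogonal to $a_0$. Then $u\cdot e\ge\xi\sin r_0$, and hence
$$|P_{y,A}u|^2\ge\cos^2r_0+\xi^2\sin^2r_0\ge\xi^2.$$
In both cases (2.2) holds. ■

### 4.4. Proof of Lemma 2.6

For $0<\zeta\le1$, let $n(\zeta)$ be the number of components in the sum with $z(y,A)\le\zeta$. We claim that
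$$n(\zeta)\le M_d\max\{1,2\zeta\}^{(d+1)/2}. \tag{4.1}$$
The corresponding points $a(y,A)$ are pairwise nonadjacent, so their Euclidean distances exceed $2\sin h$. By Lemma 2.4, it suffices to place them in a ball whose radius $R$ satisfies $R^2/(2\sin^2h)\le\max\{1,2\zeta\}$. Recall that a cap of radius $r\le\pi/2$ lies in a ball of radius $\sin r$.

Suppose that $\zeta\ge\cos^2h$. If $h\ge\pi/4$, take $R=1$. Otherwise take $R=\sin2h$, which gives $R^2/(2\sin^2h)=2\cos^2h\le2\zeta$.

Suppose that $\zeta<\cos^2h$, and put $T:=\tan^2h$. The points lie in $D(y,r)$, where $\tan^2(r/2)=\zeta T<1$. With $R=\sin r$ we get
$$\frac{R^2}{2\sin^2h}=\frac{2\zeta(1+T)}{(1+\zeta T)^2}\le\frac{2\zeta+2\zeta T}{1+2\zeta T}\le\max\{1,2\zeta\}.$$
This proves (4.1).

By (2.1), each $z(y,A)$ in the sum lies in an interval $(\zeta-0.01,\zeta]$ with $\zeta\in\{0.12,0.13,\dots,1\}$. By (4.1), that interval contributes at most
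$$M_d\left[\max\{1,2\zeta\}\,(1.01-\zeta)^{1/3}\right]^{(d+1)/2}.$$
For $\zeta\le1/2$ the bracket is at most $0.89^{1/3}<0.97$. For $\zeta>1/2$ it is at most its value at $\zeta=\frac34\cdot1.01$, namely $\frac32\,4^{-1/3}\,1.01^{4/3}<0.97$. There are fewer than $100$ intervals. ■

### 4.5. Proof of Lemma 2.7

We use two standard facts about a uniformly random unit vector $u$ in a subspace $W\subset\mathbf R^{d+1}$ of dimension $m\ge3$. First, by the Poincaré inequality, every 1-Lipschitz function of $u$ has variance at most $1/(m-1)$. Second, for the orthogonal projection $P$ onto any two-dimensional subspace of $\mathbf R^{d+1}$,
$$\Pr\left(|Pu|^2\ge z\right)\le(1-z)^{(m-2)/2},\qquad 0\le z\le1. \tag{4.2}$$
For a plane inside $W$, this is an equality given by the beta distribution. Any other plane may be replaced by a plane in $W$ containing its projection onto $W$, which does not decrease $|Pu|$.

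Let $V$ be the orthogonal complement of the vectors $y-a(y,A)$, where $y$ runs over the near neighbors of $A$. Then
$$m:=\dim V\ge\beta(d+1)+2.$$
For a near neighbor $y$ and $u\in V$ we have $u\cdot y=u\cdot a(y,A)\le\psi_A(u)$. So on $V$ only far neighbors can satisfy (2.2).

The function $\psi_A$ is convex, positively homogeneous and 1-Lipschitz on $\mathbf R^{d+1}$. Let $E$ and $E_V$ be its means on $\mathbf S^d$ and on $\mathbf S^d\cap V$. Both are nonnegative. Write a uniformly random $u\in\mathbf S^d$ as $v+w$, with $v\in V$ and $w\perp V$. The vector $v-w$ is also uniform, so convexity gives $E\ge\mathbf E\psi_A(v)$. Since $|v|$ and $v/|v|$ are independent,
$$E\ge E_V\,\mathbf E|v|\ge E_V\,\mathbf E|v|^2=\frac{m}{d+1}E_V\ge\frac{E_V}5.$$

*Case 1: $E\le0.08$.* Then $E_V\le0.4$. By Chebyshev's inequality, a random unit vector of $V$ has $\psi_A(u)\ge1/2$ with probability at most $100/(m-1)<0.05$. Since $\cos h>1/2$, it lies outside $U_A$ with probability at least $0.95$. For each such $u$, Lemma 2.5 provides a far neighbor satisfying (2.2). The union bound and (4.2) give the assertion.

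*Case 2: $E>0.08$.* Now take $u$ uniform on $\mathbf S^d$. Chebyshev's inequality gives
$$\Pr(\psi_A(u)\le0.05)\le\frac1{0.0009\,d}<0.12.$$
There are fewer than $d$ near neighbors. By (4.2), the probability that one of them satisfies $u\cdot y>0.05$ is at most
$$d\,(1-0.0025)^{(d-1)/2}\le d\,e^{-(d-1)/800}<0.04.$$
With probability at least $0.5-0.12-0.04>1/4$, neither event occurs and $u\notin U_A$. The neighbor provided by Lemma 2.5 then has $u\cdot y>\psi_A(u)>0.05$, so it is far. By (4.2),
$$\sum_{y\text{ far}}(1-z(y,A))^{(d-1)/2}\ge\frac14.$$
This implies the assertion because $d-1\ge\beta(d+1)$. ■

### 4.6. Proof of Theorem 3.1

Suppose that $G_\Xi-S$ has $k\ge2$ components. Then $h<\pi/2$, and for $k=2$ Lemma 2.3 gives $|S|\ge d+1$.

Let $k\ge3$. There are three points at mutual distances greater than $2h$, so $h<\pi/3$ and Section 2.3 applies. Put $N:=d+1$ and
$$\beta:=\begin{cases}1/5,&k\in\{3,4\},\\1/3,&k\ge5,\end{cases}\qquad q:=(1-\beta)N-2.$$
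For each $y\in S$ we have
$$\sum_{A:\ y\text{ is a far neighbor of }A}(1-z(y,A))^{\beta N/2}\le N^{-2}. \tag{4.3}$$
Indeed, for $k\le4$ the sum is at most $4(8/9)^{N/10}$ by (2.1). For $k\ge5$ it is at most $100M_d(0.97)^{N/2}$ by Lemma 2.6. Both bounds are below $N^{-2}$ when $d\ge10^4$.

We count the components in three groups.

- At most one has $\mu(U_A)>1/2$, because the sets $U_A$ are disjoint.
- At most $|S|/q$ have more than $q$ near neighbors, because near neighbors are not shared.
- Lemma 2.7 applies to all the others. Summing it and using (4.3) shows that they number at most $4|S|/N^2$.

Since $N>10^4$,
$$k-1\le|S|\left(\frac1q+\frac4{N^2}\right)\le\frac{|S|}{(0.99-\beta)N}.$$
For $k\in\{3,4\}$ this gives $|S|\ge0.79N(k-1)\ge Nk/2$. For $k\ge5$ it gives $|S|\ge0.65N(k-1)\ge Nk/2$. ■

### 4.7. Proof of Theorem 3.2

Both parts are trivial when $h\ge\pi/2$, so assume $h<\pi/2$. Then $|\Xi|\ge d+2$. Part (i) follows from Theorem 3.1 and Lemma 2.2.

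For (ii), put $H:=G_\Xi-F$, $\tau:=\tau_0$ and $K:=d/6\ge10\tau^3$. By Lemma 2.3, $H$ is 2-connected. By Theorem 3.1, if $H-S$ has $k\ge3$ components, then
$$|S|\ge\frac{(d+1)k}2-(d-1)\ge Kk. \tag{4.4}$$
For a vertex set $Y$, let $\partial Y$ be the set of its neighbors in $H$ outside $Y$. We shall use the following consequence of (4.4).

$(*)$ *If $|\partial Y|\le K$ and some vertex lies outside $Y\cup\partial Y$, then the induced graph $H[Y]$ is $K$-tough.*

Indeed, if $H[Y]-T$ has $j\ge2$ components, then $H-(T\cup\partial Y)$ has at least $j+1$. Hence $|T|+K\ge K(j+1)$.

If $H$ has no three pairwise nonadjacent vertices, it is Hamiltonian by Lemma 2.1. So we may assume that it has three. Applying (4.4) to their complement shows that $H$ has at least $3K$ vertices.

If every separating set has at least $2\tau$ vertices, then $H$ is $\tau$-tough by (4.4), and Lemma 2.2 applies. So let $S$ be a separating set with $|S|<2\tau$. By (4.4), $H-S$ has exactly two components $A$ and $B$. Choose the notation so that $|B|\ge|A|$. Then $|B|>K$.

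Let $S_1$ consist of the vertices of $S$ with fewer than $5\tau^2$ neighbors in $B$. Partition the vertices of $H$ into
$$A':=A\cup S_1,\qquad B':=B\cup(S\setminus S_1).$$
We have $|\partial A'|\le5\tau^2|S|<K<|B|$ and $\partial B\subset S$. By $(*)$, both $H[A']$ and $H[B]$ are $K$-tough.

We next show that $H[B']$ is $\tau$-tough. Suppose that $H[B']-T$ has $j\ge2$ components. If $|T|<5\tau^2$, then $B\setminus T$ is nonempty and connected, and every remaining vertex of $S\setminus S_1$ has a neighbor in it. This contradicts $j\ge2$. Thus $|T|\ge5\tau^2$, and
$$j\le1+\frac{|T|}K+2\tau\le\frac{|T|}{10\tau}+\frac{3|T|}{5\tau}<\frac{|T|}\tau.$$

By Lemma 2.2, any two distinct vertices of $H[A']$ are the ends of a Hamilton path of $H[A']$. This is trivial when $|A'|=2$. The same holds for $H[B']$.

If $|A'|\ge2$, there are two disjoint edges between $A'$ and $B'$. Otherwise a single vertex would meet all edges between them and would separate $H$. These two edges and the two corresponding Hamilton paths form a Hamilton cycle of $H$. If $|A'|=1$, its vertex has two neighbors in $B'$, and we join them by a Hamilton path of $H[B']$. ■

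### 4.8. Proof of Proposition 3.3

Fix $v\in\mathbf S^d$ and $0<r<\pi/4$. By an $\eta$-net of a set we mean a finite subset that comes within distance $\eta$ of each of its points.

(i) Let $\Xi$ consist of $v$ and an $\eta$-net of $\{x:\operatorname{dist}(x,v)\ge2r\}$. Then $h_\Xi\le r+\eta$, while every step to or from $v$ has length at least $2r$. Take $\eta$ small.

(ii) Let $e_0,\dots,e_d$ be the unit vertices of a regular simplex centered at the origin of $v^\perp$. Put $y_i:=v\cos\delta+e_i\sin\delta$. Every unit vector $e\perp v$ has $e\cdot e_i\ge1/d$ for some $i$. For that $i$ and $0\le s\le\pi$,
$$(v\cos s+e\sin s)\cdot y_i\ge\cos s\cos\delta+\frac{\sin s\sin\delta}d.$$
For small $\delta>0$, the right side exceeds $\cos r$ at $s=r$. Hence there is $\eta\in(0,r)$ such that the caps of radius $r$ about $v,y_0,\dots,y_d$ cover $D(v,r+2\eta)$.

Let $\Xi$ consist of these $d+2$ points and an $\eta$-net of $\{x:\operatorname{dist}(x,v)\ge2r+\eta\}$. Then $h_\Xi\le r$, so all neighbors of $v$ are among the $y_i$. Deleting all $d+1$ of them leaves at least two components. Deleting $d$ of them leaves $v$ with degree at most one. ■

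### 4.9. Proof of Theorem 3.4

The lower bound is Proposition 3.3(i). For the upper bound we may assume $h<\pi/2$.

Suppose first that $h>\pi/5$. Among any four unit vectors, two are at distance at most $\arccos(-1/3)<16h/5$. The graph joining points at distance at most $16h/5$ is 3-connected by Lemma 2.3, and so it is Hamiltonian by Lemma 2.1.

Now let $h\le\pi/5$. Triangulate the facets of $\operatorname{conv}\Xi$ by diagonals and project radially. By Lemma 2.3, this gives a simple geodesic triangulation $\mathcal T$ of $\mathbf S^2$ with edges of length at most $2h$.

Every 3-cycle of $\mathcal T$ has perimeter less than $2\pi$, so it bounds a convex spherical triangle of area less than $2\pi$. Two 3-cycles of a simple plane graph do not cross, and two such triangles cannot cover the sphere. Any two of these triangles are therefore nested or have disjoint interiors.

The maximal triangles are thus the faces of a triangulation $\mathcal T_0\subset\mathcal T$. Every 3-cycle of $\mathcal T_0$ lies in a maximal triangle and has no vertex in its interior, so it bounds a face. By Whitney (1931), a plane triangulation with this property has a Hamilton cycle.

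Let $x\in\Xi$ lie in a face of $\mathcal T_0$ with vertices $a_1,a_2,a_3$. Write $x=w/|w|$, where $w=\sum\theta_ia_i$ is a convex combination. Then $\max_ix\cdot a_i\ge|w|$, and
$$|w|^2=1-\sum_{i<j}\theta_i\theta_j|a_i-a_j|^2\ge1-\frac43\sin^2h\ge\cos^2\frac{6h}5.$$
The last inequality holds because $\sin(6h/5)/\sin h$ decreases on $(0,\pi/5]$ and exceeds $1.16>2/\sqrt3$ at $\pi/5$.

So each point of $\Xi$ that is not a vertex of $\mathcal T_0$ can be assigned to a vertex of $\mathcal T_0$ within distance $6h/5$. Follow the Hamilton cycle of $\mathcal T_0$, listing after each vertex the points assigned to it. Every step has length at most $\max\{12h/5,\ 6h/5+2h\}=16h/5$. ■

## References

*A proof of Chvátal's toughness conjecture and cycles of consecutive lengths* (2026). Preprint, arXiv:2612.22466.

Balinski, M. L. (1961). On the graph structure of convex polyhedra in $n$-space. *Pacific Journal of Mathematics*, 11, 431–434.

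Balogh, J., Bollobás, B., Krivelevich, M., Müller, T., & Walters, M. (2011). Hamilton cycles in random geometric graphs. *Annals of Applied Probability*, 21, 1053–1072.

Chvátal, V. (1973). Tough graphs and Hamiltonian circuits. *Discrete Mathematics*, 5, 215–228.

Chvátal, V., & Erdős, P. (1972). A note on Hamiltonian circuits. *Discrete Mathematics*, 2, 111–113.

Dillencourt, M. B. (1987). A non-Hamiltonian, nondegenerate Delaunay triangulation. *Information Processing Letters*, 25, 149–151.

Dillencourt, M. B. (1990). Toughness and Delaunay triangulations. *Discrete & Computational Geometry*, 5, 575–601.

Ehler, M., & Gröchenig, K. (2023). $t$-design curves and mobile sampling on the sphere. arXiv:2306.13152.

Ellingham, M. N., & Zha, X. (2000). Toughness, trees, and walks. *Journal of Graph Theory*, 33, 125–137.

Fleischner, H. (1974). The square of every two-connected graph is Hamiltonian. *Journal of Combinatorial Theory, Series B*, 16, 29–34.

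Lin, S. B., Cao, F. L., Chang, X. Y., & Xu, Z. B. (2012). A general radial quasi-interpolation operator on the sphere. *Journal of Approximation Theory*, 164, 1402–1414.

Lin, S. B., Zeng, J. S., Xu, L., & Xu, Z. B. (2015). Jackson-type inequalities for spherical neural networks with doubling weights. *Neural Networks*, 63, 57–65.

Parker, R. G., & Rardin, R. L. (1984). Guaranteed performance heuristics for the bottleneck traveling salesman problem. *Operations Research Letters*, 2, 269–272.

Pineda-Villavicencio, G. (2026). Connectivity, toughness, and hamiltonicity of simplicial polytopes. arXiv:2610.12836.

Rankin, R. A. (1955). The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2, 139–144.

Whitney, H. (1931). A theorem on graphs. *Annals of Mathematics*, 32, 378–390.
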